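# Parity-Check Density of Linear Joint Network-Source Codes: Five Terminals versus Six

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary source is to be sent through a network to terminals that hold different side information, and each terminal should receive a syndrome of a sparse parity-check matrix. At block length $n$, the sparsification scheme of Avin, Borokhovich, Cohen and Lotker gives matrices with $\Theta(n^2)$ ones. We show that the number of terminals decides whether this order can be improved for all networks. With at most five terminals, any linear broadcast network code can be matched with a source code that gives every terminal a matrix with $O(n)$ ones. This holds at any fixed gap to the cut-set bounds, under typical-set decoding, with a constant that does not depend on the network. With six terminals, there are networks on which every reliable linear joint code needs $\Omega(n^2)$ ones at some terminal, even at a small constant gap. These networks grow with $n$, and each edge carries an arbitrary but fixed number of bits per block. In the same regime, for a fixed number of at least six terminals whose rates differ by at most $\eta$, and a gap of order $\eta^3$, the worst-case density is $\eta^2$ up to logarithmic factors.

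## 1 Introduction

We study the delivery of a source $X$ through a noiseless network to $K$ terminals, where terminal $t$ has side information $Y^t$. The achievable rates are known. Extending the theorem of Slepian and Wolf [2], Ho et al. [3] and Bakshi and Effros [4] showed that cut-set conditions suffice: the max-flow to each $t$ should exceed $H(X|Y^t)$. On a single link, this limit can be approached with syndromes of low-density parity-check (LDPC) codes [5]. In a network, the syndrome bits are mixed on their way, and a terminal with a small max-flow cannot undo the mixing. Separating the two layers may cost rate [6]. Structured schemes for special sources appear in [7], [8].

Avin et al. [1] proposed to restore sparsity when the code is designed. Terminal $t$ sees the product $HB_t$ of a source coding matrix and a network transfer matrix, and changes basis to make this product sparse. For a uniformly random $H$, their Lemma 2 gives density about $D(R_t)$, where $R_t$ is the rate of the terminal and $D$ is the binary distortion-rate function. Their Lemma 1 shows that a random matrix allows no better. (Their Theorem 1 is printed with a difference of rates as the argument of $D$. We compare with the bound given by their Lemma 2.)

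This converse does not constrain a designer who chooses $H$, or the network code, with sparsity in mind. It is suggested in [1] that the structure of the source code is lost beyond two terminals, the case in which nested messages can be delivered [9]. We know of no earlier result that locates the actual threshold.

**Main Contribution:** We show that the threshold lies between five and six terminals.

- For five terminals and any linear broadcast code, a suitable $H$ puts each source bit in $O(\log(1/\epsilon))$ checks at every terminal. Here $\epsilon$ is the gap to the cut-set bounds, and the rates are bounded away from zero (Theorem 1).
- For six terminals, there are networks on which all reliable linear codes have constant density at some terminal, even when the source code and the network code are designed together (Theorem 2). The density and the allowed gap depend polynomially on the number $m$ of bits per edge and block, but not on $n$. Thus, for fixed $m$, no bound valid for all networks improves on the order $n^2$ of [1].
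- For fixed $K\ge6$, fixed $m>\log K$, rates within $\eta$ of each other and a gap of order $\eta^3$, the worst-case density is $\eta^{2+o(1)}$ (Corollary 1). For rates near one, the bound of [1] is $D(1-\eta)=\eta^{1+o(1)}$.

The positive result rests on the classification of quadruples of subspaces, due to Gelfand and Ponomarev [10], in the form given by Medina and Zavadskij [11]. A related contrast between tame and wild matrix problems, concerning approximate decomposition into small summands, was studied by Elek [13] and Eckert [14].

The difficulty in the converse is that the designer chooses the subspaces, so six terminals must force all codes to be complicated. We hide a quadratic number of bits in the wiring of a triangular array, and show that they can be recovered from the subspaces that the terminals receive. Networks that need quadratically many coding nodes were given by Langberg, Sprintson and Bruck [15], and triangular networks were used to study field size in [16]. Recovering the weights of a planar network from its transfer matrix is classical when the weights are non-zero [17]. Our recovery argument must also tolerate a constant fraction of singular coefficients.

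Section 2 describes the model. Sections 3 and 4 treat five and six terminals, respectively. Section 5 treats comparable side information, and Section 6 concludes.

## 2 Preliminaries

**Network and Source Model:** Let $F=\mathrm{GF}(2)$. Logarithms are to base 2, $h$ is the binary entropy function, and $\mathrm{nnz}$ counts non-zero entries. A network is a directed acyclic graph with a source node $s$ and $K$ terminals. The source holds a uniform row vector $\mathbf x\in F^n$. Terminal $t$ holds $\mathbf y^t$, and the pairs $(x_i,y_i^t)$ are i.i.d. copies of $(X,Y^t)$, over a finite alphabet. Every edge carries $m$ bits per block. The *rate* of terminal $t$ is
$$R_t=m\cdot\mathrm{maxflow}(s,t)/n .$$

In a *linear joint code*, each edge carries $\mathbf xG$ for some $G\in F^{n\times m}$. On the edges leaving $s$, the matrix $G$ is arbitrary. On any other edge, it is a sum of the matrices of the edges entering the tail, each multiplied on the right by an $m\times m$ binary matrix. This includes scalar codes over $\mathrm{GF}(2^m)$ and binary vector codes.

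A *parity-check matrix* for $t$ is any matrix $\bar H_t$ whose columns lie in the span of the columns of the matrices entering $t$. Its columns may be dependent, and need not span that space. The terminal decodes $\mathbf x$ from $\mathbf x\bar H_t$ and $\mathbf y^t$. We call $\mathrm{nnz}(\bar H_t)/n^2$ the *density*. For a matrix with $nR_t$ columns, this is the normalized density of [1] times $R_t$.

**Linear Broadcast Codes:** Let $w=n\max_tR_t$. A *linear broadcast code* is a network code on $w$ input bits whose transfer matrices $B_t$ have rank $nR_t$. Such a code exists whenever $2^m>K$. Indeed, add direct edges from $s$ to the terminals until their max-flows are equal, take a multicast code over $\mathrm{GF}(2^m)$ [18], and delete the added edges. As in [1], an $n\times w$ source coding matrix $H$ and post-processing matrices $P_t$ then give $\bar H_t=HB_tP_t$.

**Syndrome Coding:** We use one converse and one achievability statement.

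**Fact 1.** *For every $\epsilon>0$ and all $n\ge n_0(\epsilon)$, the following holds for every binary symmetric channel from $X$ to $Y$. If $\mathbf x$ can be decoded from $\mathbf x\bar H$ and $\mathbf y$ with error probability at most $1/2$, then $\operatorname{rank}\bar H\ge n(H(X|Y)-\epsilon)$.*

This is the strong converse. With $a=n(H(X|Y)-\epsilon/2)$, the probability of correct decoding is at most $\Pr(-\log p(\mathbf x|\mathbf y)<a)+2^{\operatorname{rank}\bar H-a}$. The variance of $\log p(X|Y)$ is bounded over all these channels, so Chebyshev's inequality applies uniformly.

**Proposition 1.** *Let $0<R_0,\epsilon\le1$. There is an integer*
$$\lambda=O\big(\log(2/R_0)\log(2/\epsilon)\big)$$
*with the following property. For any binary matrices $C_1,\dots,C_J$ with $w$ rows and ranks at least $R_0n$, there is a random $n\times w$ matrix $H_0$ such that:*

1. *Each row of $H_0$ has at most $J\lambda$ ones, and each entry equals one with probability at most $J\lambda/(R_0n)$.*
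2. *If $\operatorname{rank}C_j\ge n(H(X|Y)+\epsilon)$, then typical-set decoding from $\mathbf xH_0C_j$ and $\mathbf y$ has average block error probability $o(1)$ as $n\to\infty$. The $o(1)$ term depends only on $R_0$, $\epsilon$ and $p(x,y)$.*

The proof adapts the usual analysis of sparse ensembles [19], [20], and is given in Appendix A. The symbol $\lambda$ keeps this meaning throughout.

## 3 Sparse Parity Checks for Five Terminals

**Theorem 1.** *Fix $K$, the distributions $p(x,y^t)$, numbers $0<R_0,\epsilon\le1$ and a target error probability. The following holds for all $n$ above a threshold that depends only on these data. Take any network with $R_t\ge\max\{R_0,H(X|Y^t)+\epsilon\}$ for all $t$, in which at most four terminals have less than the maximal rate. For every linear broadcast code, there are $H$ and $P_t$ such that all terminals meet the target and every row of $\bar H_t=HB_tP_t$ has at most $10\lambda$ ones.*

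In particular, the theorem covers every five-terminal network that meets the rate conditions and has $m\ge3$. The network may depend on $n$, and the network code may be chosen by an adversary. For fixed $R_0$, each matrix has $O(n\log(2/\epsilon))$ ones. This order in $\epsilon$ is necessary already for a single link and a fixed binary symmetric channel [21].

### 3.1 Sparsifying Four Matrices Simultaneously

We use the following classification.

**Fact 2** ([11, Theorem 1]; see also [12]). *Over any field, every quadruple of subspaces of a finite-dimensional space is a direct sum of indecomposable quadruples. In a suitable basis, the four subspaces of an indecomposable quadruple are the column spaces of four matrices, each a vertical stack of blocks of the following kinds: a zero matrix, an identity matrix (possibly with a zero row or column adjoined), a nilpotent Jordan block, a unit row vector, or a companion matrix with its coefficients in the last column.*

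**Lemma 1.** *For any binary matrices $B_1,\dots,B_4$ with $w$ rows, there are an invertible $w\times w$ matrix $S$ and matrices $P_t$ such that $C_t=SB_tP_t$ has the rank of $B_t$ and at most two ones in each row.*

*Proof.* Apply Fact 2 to the four column spaces, and let $S$ be the change of basis. Each listed block has at most two non-zero entries per row. Vertical stacking and direct sums preserve this property. So the column space of $SB_t$ is that of a matrix $C_t$ with at most two ones per row, and $C_t=SB_tP_t$ for some $P_t$. ∎

### 3.2 Proof of Theorem 1

Apply Lemma 1 to the terminals of non-maximal rate, repeating a matrix if there are fewer than four. Every other terminal has $\operatorname{rank}B_t=w$, so it can choose $P_t$ with $C_t=SB_tP_t=I_w$. Thus there are at most five distinct matrices $C_t$.

Draw $H_0$ from Proposition 1 with $J=5$, and put $H=H_0S$. Then $\bar H_t=H_0C_t$ has at most $10\lambda$ ones per row. The sum of the $K$ error probabilities has expectation $o(1)$, uniformly over the network and its code. Hence some $H_0$ meets the target. ∎

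## 4 Dense Parity Checks for Six Terminals

We now allow arbitrary linear joint codes.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $m\ge1$, $0<\eta\le R\le1$ and $0<\epsilon\le c\eta^3/m^4$. For every sufficiently large $n$, there is a six-terminal network with rates $R_t\in[R-\eta,R]$ and binary symmetric side information satisfying*
$$R_t=H(X|Y^t)+\epsilon,$$
*such that every linear joint code with block error probability at most $1/2$ at each terminal has*
$$\max_t\ \mathrm{nnz}(\bar H_t)\ \ge\ c\,\frac{(\eta/m)^2}{\log(2m/\eta)}\;n^2 .$$

Taking $m$ and $\eta$ constant gives constant density at a constant gap. Some dependence on $m$ is unavoidable. If $3\mid m$, a broadcast code over $\mathrm{GF}(8)$ can be repeated $m/3$ times. Its transfer matrices are block diagonal, and Proposition 1 gives density $O(\lambda/m)$. For the same reason, the networks must grow with $n$.

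We construct $2^{\Theta(n^2)}$ networks and show that the six received subspaces almost identify the network, whichever code is used. There are too few sparse matrices to serve all these networks.

### 4.1 The Networks

The networks are built from special edges, called *wires*. A *source wire* leaves $s$. Any other wire has two *parent* wires, and its tail receives one edge from the head of each parent. A terminal *reads* a wire through an edge from its head. Given a code, we identify a wire with its $n\times m$ matrix.

Fix integers $\rho\ge2$ and $g\ge1$, and put $k=\rho g$. The network has four parts.

**Chains:** There are $4g$ chains. Each has source wires $d_1,\dots,d_{2\rho}$ and wires $e_1,\dots,e_{2\rho-1}$, where $e_i$ has parents $d_i$ and $d_{i+1}$. In any code,
$$e_i=d_i\alpha_i+d_{i+1}\beta_i \tag{1}$$
for $m\times m$ matrices $\alpha_i,\beta_i$, which may depend on the chain. Taking all chains together, we define six families of wires:

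- $\mathsf a$ and $\mathsf b$ consist of the $d_i$ with odd and even $i$, respectively ($4k$ wires each).
- $\mathsf p$ and $\mathsf q$ consist of the $e_i$ with odd and even $i$, respectively ($4k$ and $4k-4g$ wires).
- $\mathsf f$ and $\mathsf l$ consist of the wires $d_1$ and $d_{2\rho}$, respectively ($4g$ wires each).

**Array:** A *cell* is a pair of wires, numbered $0$ and $1$. Split $\mathsf p$, in a fixed way, into cells $(i,0)$ for $1\le i\le k$, forming the family $\mathsf x$, and cells $(0,j)$ for $1\le j\le k$, forming the family $\mathsf y$.

Add an *inner cell* $(i,j)$ for all $i,j\ge1$ with $i+j\le k+1$. There are $\Gamma=k(k+1)/2$ inner cells. Their wiring is given by a *pattern* $\sigma\in\{0,1\}^\Gamma$. The parents of wire $\tau$ of cell $(i,j)$ are wire $\tau$ of cell $(i,j-1)$ and wire $\tau\oplus\sigma_{ij}$ of cell $(i-1,j)$. Writing $G_{ij}$ for the $n\times2m$ matrix of a cell, we have
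$$G_{ij}=G_{i,j-1}\Phi_{ij}+G_{i-1,j}\Psi_{ij}. \tag{2}$$
Here $\Phi_{ij}$ is block diagonal, with two $m\times m$ blocks. The matrix $\Psi_{ij}$ is block diagonal if $\sigma_{ij}=0$ and block anti-diagonal if $\sigma_{ij}=1$. The output cells $Z_i=G_{i,k+1-i}$, $1\le i\le k$, form the family $\mathsf z$.

**Masks:** Add a family $\mathsf v$ of $2k$ source wires and a family $\mathsf u$ of $2k$ wires. The parents of the $i$th wire of $\mathsf u$ are the $i$th wires of $\mathsf v$ and $\mathsf z$.

**Common wires:** Add a family $\mathsf o$ of source wires, read by all terminals. They only serve to adjust the rates.

Besides $\mathsf o$, the terminals read the following families.

| Terminal | Families read | Number of wires |
|---|---|---|
| 0 | $\mathsf f,\mathsf p,\mathsf q,\mathsf u$ | $10k$ |
| 1 | $\mathsf l,\mathsf q,\mathsf y,\mathsf z$ | $8k$ |
| 2 | $\mathsf x,\mathsf v,\mathsf u$ | $6k$ |
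| 3 | $\mathsf q$ | $4k-4g$ |
| 4 | $\mathsf a,\mathsf v$ | $6k$ |
| 5 | $\mathsf b,\mathsf u$ | $6k$ |

Call this network $\mathcal N_\sigma$, and let $N_t$ be the number of wires read by $t$, including $\mathsf o$. We have
$$\mathrm{maxflow}(s,t)=N_t. \tag{3}$$
To see this, put independent symbols on the source wires and let every other wire carry the sum of its parents. Back substitution in the array recovers $\mathsf x$ from $\mathsf y,\mathsf z$, and $\mathsf y$ from $\mathsf x,\mathsf z$. A chain is recovered from its wires $e_i$ and either end. So, apart from $\mathsf o$, terminal 0 recovers $\mathsf a,\mathsf b,\mathsf v$, terminal 1 recovers $\mathsf a,\mathsf b$, and terminal 2 recovers $\mathsf p,\mathsf v$. Their wires are therefore independent. The same is clear for terminals 3, 4 and 5.

### 4.2 Recovering the Inputs and Outputs of the Array

Fix a code on $\mathcal N_\sigma$. Let $V_t\subseteq F^n$ be the span of the columns of the wires read by $t$. Call the code *$r$-tight* if $\dim V_t\ge mN_t-r$ for all $t$.

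Let $\Omega$ be the span of the columns of $\mathsf o$. In this subsection and the next, columns are taken modulo $\Omega$. For a family $\mathsf A$ of wires, let $\langle\mathsf A\rangle\subseteq F^n/\Omega$ be the span of its columns, and define its *deficiency* by
$$\operatorname{def}(\mathsf A)=m|\mathsf A|-\dim\langle\mathsf A\rangle .$$
In an $r$-tight code, the union of the families in each row of the table has deficiency at most $r$.

We use three elementary observations.

**(O1)** Passing to a subfamily does not increase the deficiency. If $|\mathsf A|=|\mathsf B|$ and $\langle\mathsf A\rangle\subseteq\langle\mathsf B\rangle$, then $\operatorname{def}(\mathsf B)\le\operatorname{def}(\mathsf A)$, and the codimension of the inclusion is at most $\operatorname{def}(\mathsf A)$.

**(O2)** For disjoint families, $\langle\mathsf A\rangle$ has codimension at most $\operatorname{def}(\mathsf A,\mathsf B,\mathsf C)$ in $\langle\mathsf A,\mathsf B\rangle\cap\langle\mathsf A,\mathsf C\rangle$. Indeed, this codimension equals $\operatorname{def}(\mathsf A,\mathsf B,\mathsf C)+\operatorname{def}(\mathsf A)-\operatorname{def}(\mathsf A,\mathsf B)-\operatorname{def}(\mathsf A,\mathsf C)$. The family $\mathsf A$ may be empty.

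**(O3)** The distance $\dim(U+U')-\dim(U\cap U')$ between subspaces is the least number of one-dimensional extensions and restrictions leading from $U$ to $U'$. Sum and intersection are 1-Lipschitz in each argument for this distance. In dimension at most $n$, at most $2^{(n+1)d}$ subspaces lie within distance $d$ of a given one.

We say that some data are *determined by $b$ further bits* if they have at most $2^b$ possible values, given what is already known. The count is over all patterns and all $r$-tight codes.

**Lemma 2.** *Suppose $km\le n$. Given $V_0,\dots,V_5$, the space $\Omega$, the space $\langle\mathsf z\rangle$ and the matrices of all wires in $\mathsf p$ (modulo $\Omega$) are determined by $O(n(gm+\rho r))$ further bits. The implied constant is absolute.*

*Proof.* **Step 1: The chain coefficients have nearly full rank.** By terminal 0, $\operatorname{def}(\mathsf f,\mathsf p,\mathsf q)\le r$. Fix $i$ and consider the wires $d_1,e_1,\dots,e_i$ of all chains. By (1), they lie in the span of the matrices $d_1,\dots,d_i,d_{i+1}\beta_i$. Hence the coranks of $\beta_i$, summed over the chains, total at most $r$.

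By terminal 1 and (O1), $\operatorname{def}(\mathsf l,\mathsf p,\mathsf q)\le r$, because $\langle\mathsf y,\mathsf z\rangle\subseteq\langle\mathsf p\rangle$. The same argument from the other end gives the same bound for $\alpha_i$.

It follows from (1) that each of $\langle\mathsf a,\mathsf p\rangle$, $\langle\mathsf b,\mathsf p\rangle$ and $\langle\mathsf a,\mathsf q,\mathsf l\rangle$ has codimension at most $\rho r$ in $\langle\mathsf a,\mathsf b\rangle$. Both $\langle\mathsf a,\mathsf b,\mathsf v\rangle$ and $\langle\mathsf a,\mathsf b,\mathsf u\rangle$ contain $V_0/\Omega$. With $r'=(\rho+1)r$, we obtain
$$\operatorname{def}(\mathsf a,\mathsf b,\mathsf v),\ \operatorname{def}(\mathsf a,\mathsf b,\mathsf u)\le r,\qquad
\operatorname{def}(\mathsf a,\mathsf p,\mathsf v),\ \operatorname{def}(\mathsf b,\mathsf p,\mathsf u),\ \operatorname{def}(\mathsf a,\mathsf q,\mathsf v)\le r'. \tag{4}$$

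**Step 2: The subspaces.** The quotient $(V_3\cap V_4)/\Omega$ equals $\langle\mathsf q\rangle\cap\langle\mathsf a,\mathsf v\rangle$. By (4) and (O2), its dimension is at most $r'$. So $\Omega$ is determined by $O(nr')$ bits. We then know $\langle\mathsf q\rangle$, $\langle\mathsf a,\mathsf v\rangle$ and $\langle\mathsf b,\mathsf u\rangle$ exactly.

Write $\approx$ for distance $O(r')$. By (O1) and terminals 0, 1 and 2,
$$V_1/\Omega\approx\langle\mathsf a,\mathsf b\rangle,\qquad V_2/\Omega\approx\langle\mathsf p,\mathsf v\rangle\approx\langle\mathsf p,\mathsf u\rangle,\qquad\langle\mathsf v,\mathsf u\rangle\approx\langle\mathsf v,\mathsf z\rangle .$$
By (4) and (O2),
$$\langle\mathsf a\rangle\approx\langle\mathsf a,\mathsf b\rangle\cap\langle\mathsf a,\mathsf v\rangle,\qquad
\langle\mathsf b\rangle\approx\langle\mathsf a,\mathsf b\rangle\cap\langle\mathsf b,\mathsf u\rangle,$$
$$\langle\mathsf v\rangle\approx\langle\mathsf p,\mathsf v\rangle\cap\langle\mathsf a,\mathsf v\rangle,\qquad
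\langle\mathsf u\rangle\approx\langle\mathsf p,\mathsf u\rangle\cap\langle\mathsf b,\mathsf u\rangle .$$
Finally, $\langle\mathsf p\rangle$ and $\langle\mathsf z\rangle$ lie in $\langle\mathsf a,\mathsf b\rangle$, which meets $\langle\mathsf v\rangle$ in dimension at most $r$. The modular law gives
$$\langle\mathsf p\rangle\approx\langle\mathsf a,\mathsf b\rangle\cap\langle\mathsf p,\mathsf v\rangle,\qquad
\langle\mathsf z\rangle\approx\langle\mathsf a,\mathsf b\rangle\cap\langle\mathsf v,\mathsf z\rangle .$$
By (O3), the spaces $\langle\mathsf a\rangle,\langle\mathsf b\rangle,\langle\mathsf p\rangle,\langle\mathsf z\rangle$ are determined by $O(nr')$ further bits.

**Step 3: The individual wires.** Specify all the $\alpha_i$ and $\beta_i$, using at most $16km^2$ bits. Specify the first wire of every chain, using at most $4gmn$ bits.

Suppose $d_i$ is known and $i$ is odd. The columns of $d_{i+1}$ lie in $\langle\mathsf b\rangle$, and those of $d_i\alpha_i+d_{i+1}\beta_i$ lie in $\langle\mathsf p\rangle$. So the difference $\Delta$ of two candidates for $d_{i+1}$ has the columns of $\Delta\beta_i$ in $\langle\mathsf b\rangle\cap\langle\mathsf p\rangle$. This space has dimension at most $r'$ by (4). Hence there are at most
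$$2^{\,mr'+n\operatorname{corank}\beta_i}$$
candidates. For even $i$, the same holds with $\langle\mathsf a\rangle\cap\langle\mathsf q\rangle$.

There are fewer than $8k$ such steps, and by Step 1 they cost at most $8kmr'+2\rho rn$ bits in total. The wires of $\mathsf p$ now follow from (1). Since $km\le n$, all the costs are $O(n(gm+\rho r))$. ∎

### 4.3 Recovering the Pattern

The next lemma is the main step. It shows that the span of the outputs reveals the coefficients at almost every cell, and that a cell where this fails costs only $O(m^2)$ bits.

**Lemma 3.** *Suppose $r\le k/300$. Given $\Omega$, the space $\langle\mathsf z\rangle$ and the matrices of the wires in $\mathsf p$, the pattern $\sigma$ is determined by $\Gamma/4+30rkm^2$ further bits.*

*Proof.* Write $Z=\langle\mathsf z\rangle$. Terminal 1, and terminal 2 together with (O1), give
$$\operatorname{def}(\mathsf y,\mathsf z)\le r,\qquad\operatorname{def}(\mathsf x,\mathsf z)\le r. \tag{5}$$

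We first normalize the code. Visit the inner cells row by row, from left to right. Whenever the current $\Phi_{ij}$ is invertible, replace $G_{ij}$ by $G_{ij}\Phi_{ij}^{-1}$ and compensate in the wires that it feeds. Since $\Phi_{ij}$ is block diagonal, this preserves the span of every wire and the block shapes in (2). Afterwards, each $\Phi_{ij}$ is either singular or the identity.

For $1\le i\le k$ and $0\le j\le k+1-i$, put
$$U_{ij}=Z+\langle G_{i-1,j'}:j'>j\rangle,$$
where $j'$ ranges over the existing cells of row $i-1$. Call an inner cell $(i,j)$ *good* if:

- (a) $\Phi_{ij}$ and $\Psi_{ij}$ are invertible;
- (b) $\langle G_{ij}\rangle\subseteq U_{ij}$;
- (c) the $2m$ columns of $G_{i-1,j}$ are independent modulo $U_{ij}$.

We claim that at most $6rk$ cells are not good.

**Condition (a).** Fix a column $j$ and let $L=k+1-j$. The outputs $Z_1,\dots,Z_L$ lie in the span of $\mathsf y$ and the cells of column $j$. By (2), they therefore lie in
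$$\langle\mathsf y\rangle+\sum_{i=1}^L\langle G_{i,j-1}\Phi_{ij}\rangle .$$
By (5), $\sum_i\operatorname{rank}\Phi_{ij}\ge2mL-r$. So at most $r$ of the $\Phi_{ij}$ in this column are singular. Symmetrically, at most $r$ of the $\Psi_{ij}$ in each row are singular.

**Condition (b).** With $j$ and $L$ as above, define for $0\le i\le L$
$$Q_i=\langle Z_1,\dots,Z_i\rangle+\langle G_{ij'}:j'>j\rangle .$$
By (2), $Q_i\subseteq Q_{i-1}+\langle G_{ij}\rangle$. Thus $\dim(Z\cap Q_i)$ increases by at most $2m$ at each step. By (5),
$$\dim(Z\cap Q_0)\le r,\qquad\dim(Z\cap Q_L)\ge2mL-r .$$
So the increase is exactly $2m$ for all but at most $2r$ values of $i$.

For such an $i$, the image of $Z\cap(Q_{i-1}+\langle G_{ij}\rangle)$ in $(Q_{i-1}+\langle G_{ij}\rangle)/Q_{i-1}$ has dimension at least $2m$. It is therefore the whole quotient. Hence $\langle G_{ij}\rangle\subseteq Z+Q_{i-1}=U_{ij}$.

**Condition (c).** Fix a row $i$ and let $L=k+1-i$. Put
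$$T=\langle Z_1,\dots,Z_{i-1},G_{i-1,1},\dots,G_{i-1,L}\rangle,\qquad
T'=\langle\mathsf y\rangle+\langle G_{1,0},\dots,G_{i-1,0}\rangle .$$
Then $T\subseteq T'$ and $Z\subseteq T+\langle\mathsf x\rangle$. The second inclusion and (5) give $\dim T\ge2mk-r$. The first inclusion and (5) give
$$\dim(Z+T)-\dim T\ \ge\ \dim(Z+T')-\dim T'\ \ge\ (4mk-r)-2m(k+i-1)\ =\ 2mL-r .$$
Now $U_{i0}=Z+T$, $U_{iL}=Z$ and $\dim Z\le2mk$. Therefore
$$\dim U_{i0}-\dim U_{iL}\ge2mL-2r .$$
Since $U_{i,j-1}=U_{ij}+\langle G_{i-1,j}\rangle$, each of the $L$ steps contributes at most $2m$. All but at most $2r$ of them contribute exactly $2m$, which is (c).

Summing over the $k$ rows and $k$ columns proves the claim.

**Reconstruction.** Specify the set of cells that are not good. It has at most $6rk\le0.04\,\Gamma$ elements, so this takes at most $h(0.04)\Gamma\le\Gamma/4$ bits. For each such cell, specify $\sigma_{ij}$ and the four $m\times m$ coefficient blocks. This takes at most $6rk(4m^2+1)\le30rkm^2$ bits.

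Now compute the cells row by row, from left to right. On reaching $(i,j)$, we know $G_{i,j-1}$, $G_{i-1,j}$ and $U_{ij}$. If the cell is not good, its coefficients have been specified. If it is good, then $\Phi_{ij}=I$, and (b) says that
$$G_{i,j-1}+G_{i-1,j}\Psi_{ij}\equiv0\pmod{U_{ij}} .$$
By (c), this equation determines $\Psi_{ij}$. By (a), $\Psi_{ij}\ne0$, so its block shape determines $\sigma_{ij}$. In either case, (2) gives $G_{ij}$, and we continue. ∎

### 4.4 Proof of Theorem 2

Suppose that $km\le n$, $\rho\ge m$ and $r\le k/300$. Fix six subspaces $S_0,\dots,S_5$ of $F^n$. Say that they *serve* $\sigma$ if some code on $\mathcal N_\sigma$ has $S_t\subseteq V_t$ and $\dim S_t\ge mN_t-r$ for all $t$.

Such a code is $r$-tight, and each $V_t$ is within distance $r$ of $S_t$. Apply (O3), Lemma 2 and Lemma 3 in turn, noting that $rkm^2\le n\rho r$. We find that the six subspaces serve at most
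$$2^{\,\Gamma/4+Cn(gm+\rho r)} \tag{6}$$
patterns, where $C\ge1$ is an absolute constant.

Choose
$$\rho=\left\lceil\frac{320\,Cm^2}{\eta}\right\rceil,\qquad g=\left\lfloor\frac{\eta n}{10m\rho}\right\rfloor,\qquad|\mathsf o|=\left\lfloor\frac{Rn}m\right\rfloor-10k,\qquad r=\lfloor2\epsilon n\rfloor .$$
For large $n$,
$$\frac{\eta n}{20m}\le k\le\frac{\eta n}{10m}.$$
By (3) and the table, all rates lie between $R-0.8\eta-m/n$ and $R$. For large $n$ and small $c$, they therefore lie in $[R-\eta,R]$ and exceed $\epsilon$. So we can choose binary symmetric side information with $H(X|Y^t)=R_t-\epsilon$.

The choice of $\rho$ gives $Cngm\le k^2/16$. Moreover,
$$Cn\rho r\le800\,C\rho\,\epsilon\,m^2k^2/\eta^2 .$$
Since $\rho=O(m^2/\eta)$ and $\epsilon\le c\eta^3/m^4$, this is at most $k^2/16$ for small $c$. For small $c$ we also have $r\le k/300$. As $\Gamma>k^2/2$, the bound (6) is at most $2^{\Gamma/2}$.

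Define $\delta\in(0,1/2)$ by
$$h(\delta)=\frac{\eta^2}{19200\,m^2}.$$
A subspace spanned by a matrix with at most $\delta n^2$ ones is also spanned by an $n\times n$ matrix with at most $\delta n^2$ ones: keep a basis among the columns and pad with zeros. The number of sextuples of such subspaces is at most
$$2^{6n^2h(\delta)}\le2^{k^2/8}\le2^{\Gamma/4}.$$
Together they serve at most $2^{3\Gamma/4}$ of the $2^\Gamma$ patterns. Choose a pattern $\sigma$ that none of them serves.

Consider a linear joint code on $\mathcal N_\sigma$ with error probability at most $1/2$ at every terminal. By Fact 1, $\operatorname{rank}\bar H_t\ge mN_t-r$ for all $t$. So the column spaces of the $\bar H_t$ serve $\sigma$, and some $\bar H_t$ has more than $\delta n^2$ ones. Finally, $\delta=\Omega\big((\eta/m)^2/\log(2m/\eta)\big)$. ∎

**Remark 1.** The side information enters only through Fact 1. The conclusion therefore holds, whatever the gap, for any code on this network in which every $\bar H_t$ has the full rank $nR_t$.

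## 5 Terminals with Comparable Side Information

The density in Theorem 2 is nearly quadratic in the spread $\eta$ of the rates. The next result shows that this is the right order.

**Theorem 3.** *In Theorem 1, replace the condition on four terminals by the condition that all rates are at most one and differ by at most $\eta$. Then, for every linear broadcast code, there are $H$ and $P_t$ such that all terminals meet the target and*
$$\mathrm{nnz}(\bar H_t)\le\frac{2K^2\lambda}{R_0}\,\big(n+K\eta^2n^2\big).$$

*Proof.* The column space of each $B_t$ has codimension at most $\eta n$ in $F^w$. Their intersection therefore has codimension $d\le K\eta n$. Choose an invertible $S$ that maps it onto the first $w-d$ coordinates.

The column space of $SB_t$ is then $F^{w-d}\oplus W_t$, where $W_t\subseteq F^d$ has codimension at most $\eta n$. Every vector in a systematic basis of $W_t$ has at most $1+\eta n$ ones. Hence some $C_t=SB_tP_t$ has rank $nR_t$ and
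$$\mathrm{nnz}(C_t)\le n+K\eta^2n^2 .$$

Apply Proposition 1 with $J=K$, and put $H=H_0S$. By item 1, the expectation of $\mathrm{nnz}(H_0C_t)$ is at most $(K\lambda/R_0)\,\mathrm{nnz}(C_t)$. By Markov's inequality, all $K$ claimed bounds hold with probability at least $1/2$. By item 2, all terminals meet the target with probability $1-o(1)$. ∎

**Corollary 1.** *Fix $K\ge6$, $m>\log K$ and $0<R\le1$. Consider $K$-terminal networks with $m$ bits per edge and block, rates in $[R-\eta,R]$, and binary symmetric side information with gap $\epsilon=c\eta^3/m^4$. For each such network, minimize the largest density at a terminal over linear joint codes with error probability at most $1/2$. For small $\eta$ and all sufficiently large $n$, the worst case of this minimum lies between*
$$\Omega\!\left(\frac{\eta^2}{\log(1/\eta)}\right)\quad\text{and}\quad O\big(\eta^2\log(1/\eta)\big).$$

*Proof.* For the lower bound, use Theorem 2 and duplicate a terminal $K-6$ times. For the upper bound, use Theorem 3 with $R_0=R/2$, so that $\lambda=O(\log(1/\eta))$. Its threshold on $n$ is uniform over binary symmetric channels, because the variance of $\log p(X|Y)$ is bounded. ∎

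## 6 Conclusion

For five terminals, the source code alone can compensate for any linear broadcast network code, and the density falls from a constant to $O(1/n)$. For six terminals and a fixed number of bits per edge, the topology can force constant density on every linear joint code at a small constant gap.

Two questions remain. Theorem 1 gives sparse matrices that are reliable under typical-set decoding, and we have not shown that belief propagation achieves the same rates. Theorem 2 needs $\epsilon=O(m^{-4})$. It does not decide whether six terminals admit a network-independent bound on the average check weight when $\epsilon$ is fixed and each network may be used arbitrarily many times per block.

## Appendix A: Proof of Proposition 1

We take $\lambda\ge4$ even. For each $j$, let $I_j$ index $M_j=\min\{\operatorname{rank}C_j,2n\}$ linearly independent rows of $C_j$. Let each row of $H^{(j)}$ be a sum of $\lambda$ unit vectors of $F^w$, with positions uniform in $I_j$. All choices are independent. Put $H_0=\sum_jH^{(j)}$. Item 1 is immediate.

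For item 2, fix $j$, and write $M=M_j$ and $\mu=M/n\in[R_0,2]$. Note that $\mu\ge H(X|Y)+\epsilon$.

Let $\mathbf e\in F^n$ have weight $i\ge1$, and condition on all summands other than $H^{(j)}$. The rows indexed by $I_j$ are independent, so at most one value of $\mathbf eH^{(j)}$ gives $\mathbf eH_0C_j=0$. This vector is a sum of $\lambda i$ independent uniform unit vectors in $F^M$. By Fourier inversion, for even $\ell$ a sum of $\ell$ such vectors takes any given value with probability at most
$$\pi(\ell)=2^{-M}\sum_{a=0}^M\binom Ma\Big(1-\frac{2a}M\Big)^{\ell},$$
and $\pi(\ell)$ is the probability that the sum is zero. We have
$$\pi(\ell)\le(\ell/M)^{\ell/2},\qquad\pi(\ell)\le2^{1-M}\big(1+\mathrm e^{-2\ell/M}\big)^M. \tag{7}$$
The first bound holds because a zero sum can be split into equal pairs, and there are at most $\ell^{\ell/2}$ pairings. The second uses the symmetry $a\leftrightarrow M-a$ and the bound $1-2a/M\le\mathrm e^{-2a/M}$ for $a\le M/2$.

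Define $\gamma<1/2$ by $h(\gamma)=\mu/4$. Then $\gamma/\mu=\Omega(1/\log(2/R_0))$. So we can choose $\lambda=O(\log(2/R_0)\log(2/\epsilon))$, the same for all $\mu\in[R_0,2]$, with
$$\frac{\mathrm e\lambda}{R_0}\,4^{1-\lambda/2}\le\frac12,\qquad\mathrm e^{-2\lambda\gamma/\mu}\le\frac\epsilon{12}.$$

The decoder lists all $\mathbf x'$ with $p(\mathbf x'|\mathbf y)\ge2^{-n(H(X|Y)+\epsilon/2)}$, and looks for a unique one with the received syndrome. The list has at most $2^{n(H(X|Y)+\epsilon/2)}$ elements, and contains $\mathbf x$ with probability $1-o(1)$. We bound the probability that another element has the same syndrome, according to its distance $i$ from $\mathbf x$.

1. **$\lambda i\le M/4$.** By the first bound in (7),
$$\binom ni\pi(\lambda i)\le\left[\frac{\mathrm e\lambda}\mu\Big(\frac{\lambda i}M\Big)^{\lambda/2-1}\right]^i\le2^{-i}.$$
For each fixed $i$, the middle expression tends to zero, uniformly in $\mu$. So the sum over this range is $o(1)$.

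2. **$\lambda i>M/4$ and $i\le\gamma n$.** There are at most $2^{M/4}$ such vectors. By the second bound in (7), they contribute at most
$$2^{1+M/4}\Big(\frac{1+\mathrm e^{-1/2}}2\Big)^M\le2^{1-M/20}.$$

3. **$i>\gamma n$.** The second bound in (7) gives $\pi(\lambda i)\le2^{1-M+\epsilon n/4}$. Summing over the list gives at most $2^{1-\epsilon n/4}$.

All three contributions vanish, uniformly in the matrices $C_j$. ∎
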